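# The Exact Limits of Calibrated Plug-In Inference with Several Prediction Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

We study semisupervised mean estimation in which black-box scores are calibrated by isotonic regression and the calibrated predictions are averaged, with no augmentation term and no sample splitting. This procedure is known to be valid for one score. We determine how far it extends, assuming that units are labeled independently with a common probability of at most one half. Let $n$ be the expected number of labels and $w$ the expected size of the largest set of labeled units with mutually incomparable scores. For binary outcomes, every population and every partial order, the bias is $O\{(w/n)\log(en/w)\}$. Up to the logarithm, this is the cube of the estimation rate, whereas the usual empirical-process argument gives its square. Wald inference is therefore valid when $w=o(\sqrt n/\log n)$ and the variance is nondegenerate. Both the bound and the threshold are sharp in the worst case, including the logarithm. For $d\ge2$ scores spread over a cube, the worst-case bias has exact order $n^{-1/d}$. All upper bounds extend to bounded outcomes if one calibrates each threshold indicator of the outcome. The bias bound and the threshold fail, by a power of $n$, if one calibrates a real-valued outcome by least squares.

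## 1 Introduction

We consider estimating a mean when predictions are available for every unit and outcomes only for a random subset. Augmented inverse-probability weighting (AIPW) and prediction-powered inference correct the average prediction with labeled residuals (Robins et al., 1994; Angelopoulos et al., 2023). Van der Laan and van der Laan (2026) showed that isotonic calibration can replace this correction: one fits a monotone function of the score on the labeled units and averages it over all units. Their estimator needs no tuning, uses each label for both fitting and inference, and is asymptotically normal.

Reusing labels creates overfitting bias, and the size of that bias determines when calibration can serve as a debiasing method. With one score, an empirical-process bound shows that the overfitting term is $O_p(n^{-2/3})$. In applications there are often several judges, ordinal ratings, or tasks that need separate calibration curves. The units are then only partially ordered, and the complexity of the order is measured by its width $w$. Applied to $w$ chains of equal size, the same bound gives $(w/n)^{2/3}$. This is negligible only if $w=o(n^{1/4})$.

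We show that isotonic calibration of a binary outcome cancels the leading part of its own overfitting bias. The cancellation requires no smoothness and no correct specification, and it holds on every partial order. We also find the exact order of what remains.

**Contributions.** We make three main contributions, all under independent labeling with probability at most one half.

First, in Section 4.1, we bound the bias by $C(w/n)\log(en/w)$ and establish asymptotic linearity when $w=o(\sqrt n/\log n)$. The results cover binary outcomes, and bounded outcomes calibrated threshold by threshold.

Second, in Sections 4.2 and 4.3, we prove matching worst-case lower bounds. They hold however the fit is extended to unlabeled units. For $d\ge2$ spread-out scores, the exact order is $n^{-1/d}$. In particular, two such scores always give root-$n$ consistency, although the calibrator class need not be Donsker, but the bias can be as large as the standard error.

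Third, in Section 4.4, we show that least-squares calibration of a real-valued outcome can have polynomially larger bias, already at width two. Calibrating the distribution and calibrating the mean thus have different ranges of validity.

Sections 2 and 3 give the setup and the estimator. Proofs are in the appendices.

### 1.1 Related work

**Calibration and debiasing.** The closest work is van der Laan and van der Laan (2026), which builds on van der Laan et al. (2024). It treats one score and allows subexponential outcomes. Its argument is related to the theory of smooth functionals of monotone estimators (Groeneboom and Wellner, 1992). Cross-fitting removes overfitting bias by splitting the labels (Zrnic and Candès, 2024), and Chen et al. (2022) avoid splitting through stability conditions. Breidt and Opsomer (2008) study post-stratification on a fitted parametric model.

**Finite-sample semisupervised inference.** Linear adjustments are analyzed by Zhang et al. (2019), Mani et al. (2025) and, for several predictors, Cowen-Breen et al. (2026). Mou et al. (2022) give nonasymptotic guarantees for cross-fitted nonparametric adjustments.

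**Isotonic regression.** Prediction risk is studied by Zhang (2002), Chatterjee et al. (2015) and Han et al. (2019). Dai et al. (2020) bound pointwise bias for smooth univariate signals. Rossellini et al. (2026) give distribution-free calibration bounds for binary outcomes. Fitting every threshold indicator is the isotonic distributional regression of Henzi et al. (2021). These works do not determine the bias of the averaged fit on a partial order.

**Sources of the proof.** We use min-marginals from graph-cut optimization (Kohli and Torr, 2008), a form of Russo's (1981) pivotality identity, and a bound on squared influences in the spirit of Talagrand (1996). Smoothing a Bernoulli step by a uniform variable is familiar from Stein's method (Goldstein and Reinert, 1997).

## 2 Semisupervised Setup

### 2.1 Data structure and notation

Units $j=1,\dots,M$ have fixed scores $x_j\in\mathbb R^d$ and fixed outcomes $y_j\in[0,1]$. We observe every score, and we observe $y_j$ when $R_j=1$. The target is $\psi=M^{-1}\sum_jy_j$. Section 4.5 treats i.i.d. populations.

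**Assumption 1** (Labeling design)**.** The $R_j$ are independent Bernoulli$(\rho)$ variables, with $\rho\le1/2$ and $n:=\rho M\ge2$.

This assumption is in force throughout. It allows $\rho\to0$ at any rate.

Write $i\preceq j$ if $x_i\le x_j$ coordinatewise. Ties are allowed, and every finite partial order arises in this way for some $d$. The *width* of a set of units is the largest number of its members that are pairwise incomparable. Define

$$w:=\mathbb E[\text{width of the labeled set}],\qquad \delta_n:=\frac wn\log\frac{en}{w}.$$

For example, one continuous score together with $d-1$ ratings on a $k$-point scale gives $w\le k^{d-1}$. Separate calibration of one score within $k$ tasks gives $w\le k$. Constants $c,C>0$ are absolute unless stated otherwise.

### 2.2 Review of AIPW

For fixed $g\in[0,1]^M$, the estimator

$$\widehat\psi(g):=\frac1M\sum_jg_j+\frac1n\sum_jR_j(y_j-g_j)$$

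is unbiased. Its variance is $\sigma^2(g)/n$, where $\sigma^2(g):=(1-\rho)M^{-1}\sum_j(y_j-g_j)^2$.

## 3 Calibration-Based Plug-In Estimation

Let $\mathcal F$ be the set of nondecreasing functions from the units to $[0,1]$. For binary outcomes, define

$$\hat f\in\arg\min_{f\in\mathcal F}\sum_jR_j(y_j-f_j)^2,\qquad \widehat\psi:=\frac1M\sum_j\hat f_j. \tag{1}$$

We call any minimizer a *solution*. All solutions agree on labeled units, and our results allow any rule for choosing among them. Let $\bar f$ be the fit obtained by labeling every unit.

For general outcomes, apply (1) to $\mathbb 1\{y_j>t\}$ for each $t\in(0,1)$, and define $\hat f$ and $\bar f$ by integrating the resulting fits over $t$. This changes nothing when the outcomes are binary. We write $\widehat\psi_{\rm LS}$ for the estimator that applies (1) directly to real-valued outcomes.

We use the following classical facts (Robertson et al., 1988, Chapter 1).

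- The labeled residuals in (1) sum to zero.
- The set $\{\hat f>a\}$ maximizes $\sum_{j\in U}R_j(y_j-a)$ over upper sets $U$.
- At a labeled unit, $\hat f_j=\min_{L\ni j}\max_{U\ni j}\mathrm{Av}(L\cap U)$, where $L$ ranges over lower sets and $\mathrm{Av}$ is the labeled mean. The minimum and maximum may be interchanged. In particular, the fit is nondecreasing in the outcomes.

The first fact gives the AIPW representation $\widehat\psi=\widehat\psi(\hat f)$ of van der Laan and van der Laan (2026). Hence

$$\widehat\psi-\widehat\psi(g)=-\frac1n\sum_j(R_j-\rho)(\hat f_j-g_j). \tag{2}$$

## 4 Theory for isotonic calibration on a partial order

### 4.1 Bias, asymptotic linearity and inference

**Theorem 1** (Bias and remainder)**.** *Under Assumption 1, for every population, $\mathbb E\,M^{-1}\sum_j(\hat f_j-\bar f_j)^2\le C(w/n)^{2/3}$, and*

$$|\mathbb E\widehat\psi-\psi|\le C\delta_n,\qquad \mathbb E|\widehat\psi-\widehat\psi(\bar f)|\le C\delta_n+C\delta_n^{1/6}\sqrt{\frac{\log n}{n}}. \tag{3}$$

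**Corollary 1** (Wald inference)**.** *Consider populations with $n\to\infty$, $w=o(\sqrt n/\log n)$ and $\liminf\sigma^2(\bar f)>0$. With $\widehat\sigma^2:=(1-\rho)n^{-1}\sum_jR_j(y_j-\hat f_j)^2$,*

$$\sqrt n\,(\widehat\psi-\psi)/\widehat\sigma\ \xrightarrow{d}\ N(0,1).$$

**Remark 1** (Why the bias cancels)**.** A unit creates bias at level $a$ when labeling it moves its own fitted value across $a$. Successes and failures push in opposite directions. Such units lie near the boundary of the optimal upper set, where optimality forces the sum of the labeled values $y_j-a$ to be small. For binary outcomes, the signed count of these units can be compared with that sum. The comparison error is governed by the complexity of fitting pure noise, which is logarithmic on each chain.

### 4.2 Sharpness of the threshold

**Theorem 2** (Matching lower bound)**.** *There is a constant $C_0$ with the following property. For all $M,\rho$ as in Assumption 1 and every integer $1\le k\le n/C_0$, some population of $k$ mutually incomparable chains with binary outcomes satisfies*

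$$\mathbb E\widehat\psi-\psi\le-c\,\frac kn\log\frac nk$$

*for every choice of solutions. It needs only two scores, or one if $k=1$, and has $k/2\le w\le k$. For the least solution, $\mathrm{Var}(\widehat\psi)\le9/n$.*

The width condition in Corollary 1 therefore cannot be weakened. If $k\log n/\sqrt n$ stays away from zero, the normalized error of the least solution has bounded variance and a mean bounded away from zero, so it has no centered limit. If $k\log n/\sqrt n\to\infty$, Wald coverage tends to zero. For a single score, the worst-case bias has exact order $(\log n)/n$.

### 4.3 Scores spread over a cube

Let $K$ be the largest power of two not exceeding $n^{1/d}$, and divide $[0,1)^d$ into $K^d$ equal cells. A population is *$B$-spread* if its scores lie in $[0,1)^d$ and each cell contains at most $B$ expected labels.

**Theorem 3** (Exact order in dimension $d$)**.** *Let $d\ge2$, and let Assumption 1 hold.*

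*(i) Every $B$-spread population satisfies $\mathbb E|\widehat\psi-\widehat\psi(\bar f)|\le C_{B,d}\,n^{-1/d}$. The same bound holds on average over i.i.d. populations whose scores have a density on $[0,1)^d$ bounded by $B$.*

*(ii) If $B$ and $n$ exceed constants depending on $d$, some $B$-spread population with binary outcomes has $\mathbb E\widehat\psi-\psi\le-c_d\,n^{-1/d}$ for every choice of solutions.*

For $d=2$, part (i) gives root-$n$ consistency. This does not follow from uniform convergence, since the normalized empirical process over planar upper sets is unbounded under the uniform law (Dudley, 1982).

### 4.4 Least-squares calibration of real-valued outcomes

**Theorem 4** (Failure for least squares)**.** *There is a constant $C_0$ such that, for all $M,\rho$ as in Assumption 1 and every integer $1\le k\le n/C_0$, some population with two scores, width at most $2k$ and outcomes in $[0,1]$ satisfies*

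$$\mathbb E\widehat\psi_{\rm LS}-\psi\ge c\,(k/n)^{95/96}$$

*for every choice of solutions.*

We have not optimized the exponent. At $k=\lceil n^{0.495}\rceil$, the bias of $\sqrt n\,\widehat\psi_{\rm LS}$ diverges, while $\widehat\psi$ is asymptotically linear on the same populations by Theorem 1.

### 4.5 Efficiency considerations

For binary outcomes, $\bar f$ minimizes $\sigma^2(g)$ over $\mathcal F$. Corollary 1 thus gives the variance of the best monotone adjustment.

Now let $(X_j,Y_j)$ be i.i.d., with a law that may depend on $n$, and average over the population in the definition of $w$. For binary $Y$, let $f_0$ minimize $\mathbb E\{Y-f(X)\}^2$ over nondecreasing Borel functions into $[0,1]$. For $Y\in[0,1]$, integrate over thresholds as before.

**Corollary 2** (I.i.d. populations)**.** *If $n\to\infty$ and $w=o(\sqrt n/\log n)$, then*

$$\widehat\psi=\frac1M\sum_j\Big[f_0(X_j)+\frac{R_j}{\rho}\{Y_j-f_0(X_j)\}\Big]+o_p(n^{-1/2}).$$

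If $Y$ is stochastically increasing in the scores, then $f_0(X)=\mathbb E[Y\mid X]$. The centered summand is then the efficient influence function for the model in which the scores are the only covariates (Robins et al., 1994).

## 5 Conclusion and closing remarks

For binary or threshold-calibrated outcomes, the plug-in estimator is asymptotically linear over all populations exactly when the width is $o(\sqrt n/\log n)$. The width of the labeled set is observable and can be reduced by coarsening the scores. Beyond the threshold, a guarantee for all populations requires a correction such as cross-fitting.

Some questions remain open. We do not treat labeled samples of fixed size, and we do not claim that the last term in (3) is sharp. Our lower bounds use populations that have ties and vary with $n$. The exact worst-case bias of $\widehat\psi_{\rm LS}$ for real-valued outcomes is also undetermined.

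## A Proof of the cancellation

In Appendices A and B, $\mathcal P$ is a set of $m\ge1$ units with binary outcomes, the $R_j$ are fair coins, and $\varepsilon_j:=2R_j-1$. Let $W$ be the width of $\mathcal P$ and $\mathcal U$ its family of upper sets. By Dilworth (1950), $\mathcal P$ splits into $W$ chains. We list each in increasing order, breaking ties arbitrarily.

A *layer on an upper set* $U$ is a function $q\ge0$ that vanishes off $U$ and is nonincreasing on $U$. Layers on lower sets are defined by reversing the order. For $y\in\{0,1\}$, write $\sum^{(y)}$ for the sum over units with $y_j=y$, and put $\|q\|_{(y)}^2:=\sum^{(y)}q_j^2$. Let $\Theta_y$ be the smallest number such that

$$\Big|\sum\nolimits^{(y)}\varepsilon_jq_j\Big|\le\Theta_y^{1/2}\|q\|_{(y)}\quad\text{for every layer }q. \tag{4}$$

Define

$$H:=\mathbb E\Theta_0+\mathbb E\Theta_1+\log|\mathcal U|.$$

Then $W\log2\le H\le2m$.

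**Proposition 1.** *For every solution $\hat f$ there are $\tilde f_j\in[0,1]$, with $\tilde f_j$ a function of $(R_i)_{i\ne j}$, such that*

$$\mathbb E\Big|\sum_j\varepsilon_j(\hat f_j-\tilde f_j)\Big|\le CH,\qquad \mathbb E\sum_j|\hat f_j-\tilde f_j|\le C\sqrt{mH}.$$

Fix an irrational $a\in(0,1)$. Put $\xi_j:=y_j-a$ and $F(A):=\sum_{j\in A}R_j\xi_j$, and define

$$D_j:=\max_{U\in\mathcal U,\,U\ni j}F(U)-\max_{U\in\mathcal U,\,U\not\ni j}F(U).$$

Then $D$ is nondecreasing, and $D_j=R_j\xi_j+D_j^0$, where $D_j^0$ does not depend on $R_j$. Reversing the order and replacing $(y,a)$ by $(1-y,1-a)$ turns $D$ into $-D$ and preserves $H$. We call this operation *reflection*.

**Lemma 1.** *(i) The set $\widehat U:=\{D>0\}$ is the smallest maximizer of $F$ over $\mathcal U$, and $\widehat U\subseteq\{\hat f>a\}\subseteq\{D\ge0\}$.*

*(ii) The set $\{D=0\}$ contains no labeled unit and has size at most $\Theta_0+\Theta_1$.*

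*(iii) For $h,h'\in[0,1]$, $|F(\{-h'\le D\le h\})|\le W$.*

*Proof.* Since $F(U\cap U')+F(U\cup U')=F(U)+F(U')$, maximizers are closed under union and intersection. We have $D_j>0$ when every maximizer contains $j$, and $D_j\ge0$ when some maximizer does, and conversely. This proves (i).

It follows that $F(\{D=0\})=0$. As $a$ is irrational, the set has no labeled unit. Its indicator is a layer, so (4) gives (ii).

For (iii), call $\max_{\mathcal U}F-F(U)$ the deficit of $U$. By the identity above, deficits are subadditive under intersection. In each chain that meets $\{0<D\le h\}$, take the top unit of that set, and choose an upper set of deficit at most $h$ that omits it. Every chosen set contains $\{D>h\}$, so their intersection with $\widehat U$ equals $\{D>h\}$. Hence $0\le F(\{0<D\le h\})\le Wh$. Reflection gives $-Wh'\le F(\{-h'\le D<0\})\le0$. □

The next lemma is the main step.

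**Lemma 2.** *Let $Z:=\{0<D\le1-a\}$, and let $u$ be any random layer on $\widehat U$ with $u\le\mathbb 1_Z$. Then*

$$\mathbb E|Z|\le C\sqrt{mH/a},\qquad \mathbb E\Big|\sum\nolimits^{(0)}\varepsilon_ju_j\Big|\le CH/\sqrt a.$$

*Proof.* Let $\mathcal G$ be generated by $\widehat U$ and the $R_j$ with $y_j=0$. Put $q_j:=\mathbb P(j\in Z\mid\mathcal G)$. Then $q$, $q^2$ and $q\mathbb 1_Z$ are layers on $\widehat U$, and $\Theta_0$ is $\mathcal G$-measurable.

*Successes.* Fix $j$ with $y_j=1$ and an upper set $U\ni j$. We claim that

$$\varepsilon_j\mathbb 1\{\widehat U=U\}\quad\text{and}\quad R_j\mathbb 1_Z(j)\mathbb 1\{\widehat U=U\}$$

have the same mean given $(R_i)_{i\ne j}$. If $D_j^0>0$, then $\widehat U$ does not depend on $R_j$, and $R_j=1$ forces $j\notin Z$. Both means are then zero. If $D_j^0\le0$, then $\widehat U=U$ forces $R_j=1$ and $j\in Z$, so the two variables coincide.

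Using $1=2R_j-\varepsilon_j$, we obtain for every success $j\in\widehat U$ that

$$q_j=\mathbb E[\,2\varepsilon_j-\varepsilon_j\mathbb 1_Z(j)\mid\mathcal G\,].$$

Multiply by $q_j$, sum, and apply (4) to $q$ and $q\mathbb 1_Z$. This gives

$$\|q\|_{(1)}^2\le9\,\mathbb E[\Theta_1\mid\mathcal G]. \tag{5}$$

*Failures.* Removing a superlevel set of $q\mathbb 1_Z$ from $\widehat U$ leaves an upper set. By optimality of $\widehat U$, $F$ is nonnegative on each such superlevel set. Therefore $\sum_jR_j\xi_jq_j\mathbb 1_Z(j)\ge0$. Taking conditional expectations yields $a\sum^{(0)}R_jq_j^2\le\|q\|_{(1)}^2$. Hence

$$\|q\|_{(0)}^2=\sum\nolimits^{(0)}(2R_j-\varepsilon_j)q_j^2\le\frac2a\|q\|_{(1)}^2+\Theta_0^{1/2}\|q\|_{(0)},$$

so $\|q\|_{(0)}^2\le4a^{-1}\|q\|_{(1)}^2+\Theta_0$. With (5), this shows $\mathbb E\sum_jq_j^2\le CH/a$. Cauchy–Schwarz gives the first claim.

For the second, let $V:=\sum^{(0)}\varepsilon_ju_j$ and $u^\pm:=\mathbb E[u\mathbb 1\{\pm V>0\}\mid\mathcal G]$. Both $u^\pm$ are layers bounded by $q$. The signs in $V$ are $\mathcal G$-measurable, so

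$$\mathbb E[|V|\mid\mathcal G]=\sum\nolimits^{(0)}\varepsilon_j(u_j^+-u_j^-)\le2\Theta_0^{1/2}\|q\|_{(0)}.$$

Take expectations and apply Cauchy–Schwarz. □

*Proof of Proposition 1.* Let $G_0$ be the distribution function of the uniform law on $[0,1-a]$, and $G_1$ that of the uniform law on $[-a,0]$. Let $\kappa$ be the continuous density of their convolution. For both $y=0$ and $y=1$,

$$G_y(h)-G_y\{h-(y-a)\}=(y-a)\kappa(h).$$

Checking $R_j=0$ and $R_j=1$ separately gives

$$\sum_j\varepsilon_j\big[\mathbb 1\{\hat f_j>a\}-G_{y_j}(D_j^0)\big]=\sum_jR_j\xi_j\kappa(D_j)+\sum_j\varepsilon_j\big[\mathbb 1\{\hat f_j>a\}-G_{y_j}(D_j)\big]. \tag{6}$$

The density $\kappa$ is supported in $[-1,1]$, is unimodal with a mode at zero, and is at most $2$. Integrating Lemma 1(iii) over its superlevel sets bounds the first sum on the right by $2W$ in absolute value.

In the second sum, units with $D_j=0$ contribute at most $\Theta_0+\Theta_1$. Failures with $D_j<0$ and successes with $D_j>0$ contribute nothing. Failures with $D_j>0$ are covered by Lemma 2 with $u=\mathbb 1\{D>0\}-G_0(D)$. Successes with $D_j<0$ are covered by its reflection. The mean absolute value of (6) is thus at most $CH\{a^{-1/2}+(1-a)^{-1/2}\}$.

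Define $\tilde f_j:=\int_0^1G_{y_j}(D_j^0)\,da$. Integrating over $a$ proves the first bound. The bracket on the left of (6) vanishes unless $-a\le D_j\le1-a$. Lemma 1(ii), Lemma 2 and reflection then give the second bound. □

**Proposition 2.** *For every fixed $g\in[0,1]^{\mathcal P}$,*

$$\mathbb E\Big|\sum_j\varepsilon_j(\hat f_j-g_j)\Big|\le CH+C\Big\{\log(em)\Big(\mathbb E\sum_j|\hat f_j-g_j|+\sqrt{mH}\Big)\Big\}^{1/2}.$$

*Proof.* Let $f'_j$ be the fitted value of the last labeled unit at or before $j$ in its chain, or $0$ if there is none. Then $f'\le\hat f$. Integrating over levels bounds $\sum_j(\hat f_j-f'_j)$ by the maximum over $U\in\mathcal U$ of the total length of the initial unlabeled runs of $U$ in the $W$ chains. For fixed $U$ these lengths are independent, and each satisfies $\mathbb E(3/2)^{\rm length}\le2$. Hence $\mathbb E\sum_j|\hat f_j-f'_j|\le CH$.

Put $v_j:=\tilde f_j-g_j$, $A:=\sum_j\varepsilon_jv_j$ and $A':=\sum_j\varepsilon_j(f'_j-g_j)$. By Proposition 1, $\mathbb E|A-A'|\le CH$. It suffices to bound $\mathbb E|A'|$.

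Labeling one more unit $i$ changes the previously labeled fitted values by at most $1$ in total. Indeed, giving $i$ the outcome $\hat f_i$ changes nothing. Moving that outcome to $y_i$ moves all fitted values in one direction, and moves their sum by $y_i-\hat f_i$.

Let $\Lambda$ be one plus the length of the longest unlabeled run in any chain. Setting $R_i=0$ at most doubles it. In that configuration, each labeled unit supplies $f'$ to at most $2\Lambda$ units, and labeling $i$ reassigns at most $2\Lambda$ units. So switching $R_i$ changes $A'$ by at most $2+4\Lambda\le8\Lambda$.

For $s>0$, let $\chi(x)$ be $x/s$ clipped to $[-1,1]$. Since $v_j$ does not depend on $R_j$,

$$\mathbb E|A'|\le s+CH+\mathbb E[A\chi(A')]\le s+CH+\frac4s\,\mathbb E\Big[\Lambda\sum_j|v_j|\Big].$$

As $\mathbb P(\Lambda>1+3\log_2m)\le m^{-2}$, the last expectation is at most $C\log(em)\,\mathbb E\sum_j|v_j|+C$. Apply Proposition 1 and optimize over $s$. □

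## B Bounds on the complexity

**Lemma 3.** *$H\le CW\log(em/W)$.*

*Proof.* Consider the units with outcome $y$ in a chain of length $L$. Read in the appropriate direction from some starting point, a layer is a sequence $q_1\ge q_2\ge\dots\ge0$, and it is zero elsewhere. Let $S_r^*$ be the largest absolute partial sum of signs within positions $[2^r,2^{r+1})$. Abel summation and Cauchy–Schwarz give

$$\Big|\sum_i\varepsilon_iq_i\Big|\le\sum_rq_{2^r}S_r^*\le\Big(2\sum_iq_i^2\Big)^{1/2}\Big(\sum_r2^{-r}S_r^{*2}\Big)^{1/2}.$$

For a fixed start and direction, the $S_r^*$ are independent. Hoeffding's maximal inequality gives $\mathbb E\exp(2^{-r}S_r^{*2}/4)\le3$. There are at most $2L$ starts and directions and at most $1+\log_2L$ values of $r$. So the maximum of $\sum_r2^{-r}S_r^{*2}$ over starts and directions has mean at most $C\log(eL)$.

Cauchy–Schwarz across chains of lengths $L_1,\dots,L_W$ gives $\mathbb E\Theta_y\le C\sum_i\log(eL_i)$. Also $|\mathcal U|\le\prod_i(1+L_i)$. Concavity of the logarithm completes the proof. □

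**Lemma 4.** *Let $d\ge2$. Suppose that $\mathcal P$ is formed from independent units, each of which is absent or has a score in $[0,1)^d$, and that each of the $K^d$ cells has expected count at most $B$. Then $\mathbb EH\le C_{B,d}K^{d-1}$.*

*Proof.* Constants may depend on $B$ and $d$. Extend each $U\in\mathcal U$ to its upward closure in the cube. For a power of two $k\le K$, let $U_k$ be the union of the cells of side $1/k$ contained in $U$. Each two-dimensional slice of $U_k$ is described by a lattice path, so there are at most $4^{k^{d-1}}$ possible sets $U_k$.

On each of the at most $dk^{d-1}$ diagonals of cells in direction $(1,\dots,1)$, the set $U\setminus U_k$ can meet only the highest cell outside $U_k$. Let $b_k$ be the largest total count in these cells, over all possible $U_k$. A Chernoff bound and a union bound give $\mathbb Eb_k\le C(K^d/k+k^{d-1})\le CK^d/k$. Therefore

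$$\mathbb E\log|\mathcal U|\le C(K^{d-1}+\mathbb Eb_K)\le CK^{d-1}.$$

Now count only units with outcome $y$, and write $\varepsilon(A)$ for their sum of signs in $A$. We have $\Theta_y=\sup_q\{2|\sum^{(y)}\varepsilon_jq_j|-\|q\|_{(y)}^2\}$. Decomposing $q$ into level sets gives

$$\Theta_y\le2\int_0^1\Gamma(t)\,dt,\qquad \Gamma(t):=\max_{U'\subseteq U}\{|\varepsilon(U\setminus U')|-t|U\setminus U'|\}.$$

For $t\ge1/K$, choose $k\le tK<2k$ and replace $U,U'$ by $U_k,U'_k$. Given $\mathcal P$, sub-Gaussian maximal inequalities bound the mean of the resulting maximum by $Ck^{d-1}/t$. They bound the mean replacement error by $C\{b_k\log(2|\mathcal U|)\}^{1/2}+2tb_k$. Hence $\mathbb E\Gamma(t)\le CK^{d-1}t^{-1/2}$. For $t<1/K$, use $\Gamma(t)\le\Gamma(1/K)+m/K$. Integration proves the lemma. □

## C Proofs of the upper bounds

The bounds below are preserved under integration over thresholds, so we may assume binary outcomes.

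Mark each unlabeled unit independently with probability $\rho/(1-\rho)$, and let $\mathcal P$ consist of the labeled and marked units. Given $\mathcal P$, the $R_j$ are fair coins, and $\hat f$ restricts to a solution on $\mathcal P$. The marked set has the same law as the labeled set, so $\mathbb Em=2n$ and $w\le\mathbb EW\le2w$. Set $H=0$ if $\mathcal P$ is empty. For any $v$ determined by $R$,

$$\sum_j(R_j-\rho)v_j=(1-\rho)\,\mathbb E\Big[\sum_{j\in\mathcal P}\varepsilon_jv_j\ \Big|\ R\Big]. \tag{7}$$

**Lemma 5.** *Let $e_1:=\mathbb E\sum_{j\in\mathcal P}|\hat f_j-\bar f_j|$ and $e_2:=\rho\,\mathbb E\sum_j(\hat f_j-\bar f_j)^2$. Then $e_1\le Cn^{2/3}w^{1/3}$ and $e_2\le Cn^{1/3}w^{2/3}$.*

*Proof.* Let $v_j(a):=|\mathbb 1\{\hat f_j>a\}-\mathbb 1\{\bar f_j>a\}|$. On each chain of $\mathcal P$, this indicates a run with one fixed end. For fixed $c_j\in[-1,1]$ and $\eta>0$, the maximum of a walk with steps $\varepsilon_jc_j-\eta$ exceeds $x$ with probability at most $e^{-2\eta x}$. So for deterministic $c_j(a)\in[-1,1]$, (7) gives

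$$\mathbb E\int_0^1\sum_j(R_j-\rho)c_j(a)v_j(a)\,da\le\inf_{\eta>0}(\eta e_1+2w/\eta)=\sqrt{8we_1}.$$

The projection inequality for $\bar f$ and the optimality of $\hat f$ imply

$$\rho\sum_j(\hat f_j-\bar f_j)^2\le\sum_j(\rho-R_j)\{(y_j-\hat f_j)^2-(y_j-\bar f_j)^2\}.$$

The braces equal $2\int_0^1(a-y_j)\,\mathrm{sgn}(a-\bar f_j)\,v_j(a)\,da$, so $e_2\le C\sqrt{we_1}$. Taking $c_j\equiv1$ gives

$$e_1\le\mathbb E\sum_j(R_j+2\rho)|\hat f_j-\bar f_j|\le3\sqrt{ne_2}+\sqrt{8we_1}.$$

These two inequalities and $w\le n$ prove the lemma. □

*Proof of Theorems 1 and 3(i).* Lemma 5 gives the stated squared error. Put $\delta:=\mathbb EH/n$, so that $cw/n\le\delta\le4$. Since $\mathbb E[\varepsilon_j\tilde f_j\mid\mathcal P]=0$, equations (2) and (7) and Proposition 1 give $|\mathbb E\widehat\psi-\psi|\le C\delta$. Proposition 2, Cauchy–Schwarz and Lemma 5 give

$$n\,\mathbb E|\widehat\psi-\widehat\psi(\bar f)|\le Cn\delta+C\{(e_1+n\sqrt\delta)\log n\}^{1/2}\le Cn\delta+C\delta^{1/6}\sqrt{n\log n}.$$

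The function $W\log(em/W)$ is jointly concave, and it increases in $W$ for $W\le m$. Lemma 3 therefore gives $\delta\le C\delta_n$, which proves (3). In Theorem 3(i), Lemma 4 gives $\delta\le C_{B,d}n^{-1/d}$, and the second term is of smaller order than $n^{1-1/d}$. For i.i.d. populations, condition on the population and use Jensen's inequality. □

*Proof of Corollary 1.* The width condition gives $\delta_n=o(n^{-1/2})$, so $\widehat\psi-\widehat\psi(\bar f)=o_p(n^{-1/2})$. The variable $n\{\widehat\psi(\bar f)-\psi\}$ is a sum of bounded independent terms with diverging variance, so Lindeberg's theorem applies. Replacing $\hat f$ by $\bar f$ in $\widehat\sigma^2$ changes it by at most $2e_1/n\to0$ in mean. Chebyshev's inequality then gives $\widehat\sigma^2-\sigma^2(\bar f)\to_p0$. □

*Proof of Corollary 2.* Conditioning in (3) and using Jensen's inequality gives $\widehat\psi-\widehat\psi(\bar f)=o_p(n^{-1/2})$. Let $\mathbb P_M$ be the empirical law of the population and $P$ the sampling law. The conditional second moment of $\sqrt n\{\widehat\psi(\bar f)-\widehat\psi(f_0)\}$ is at most

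$$\mathbb P_M(\bar f-f_0)^2\le2\sup_{f}|(\mathbb P_M-P)(Y-f)^2|,$$

by the projection inequality, with $f$ ranging over nondecreasing functions into $[0,1]$. Symmetrization, integration over level sets and Doob's inequality on each chain bound the mean of the right side by $C(\mathbb EW_M/M)^{1/2}$, where $W_M$ is the population width. Splitting the units at random into $\lceil1/\rho\rceil$ groups shows that $\mathbb EW_M\le\lceil1/\rho\rceil w$. The bound is thus $O(\sqrt{w/n})=o(1)$. □

## D Proofs of the lower bounds

Write $T:=\sum_j(R_j-\rho)\hat f_j$ for the least-squares fit (1). By (2), the bias is $-\mathbb ET/n$. A solution restricts to a solution on each of several mutually incomparable subpopulations, and $T$ is additive over them. So for the bias bounds in Theorems 2 and 4 it suffices to treat $k=1$ and large $n$.

An order of width at most two can be represented by two scores (Dilworth, 1950). Placing copies in boxes along the antidiagonal makes them incomparable.

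### D.1 Anchors

An *atom* is a set of units with identical scores. Put $J:=\lfloor n^{1/6}/2\rfloor$. We use populations with two kinds of atoms.

- *Anchors* form a chain of at most $J$ atoms. Anchor $A$ has $n_A\ge J^5$ expected labels and a mean outcome within $J^{-3}$ of a nominal value $b_A$. The nominal values increase in steps of at least $1/J$.
- *Free atoms* have at least $(\log J)^2$ expected labels each, and at most $J$ in total.

Once the free atoms are specified, we form the anchors by sharing the remaining units evenly. Let $f^\circ$ be an isotonic fit of the free atoms with each anchor pinned at its nominal value. Call an event *negligible* if its probability vanishes faster than every power of $n$. Such events contribute $o(1)$ to $\mathbb ET$, by Cauchy–Schwarz.

**Lemma 6.** *Uniformly over these populations and all choices of solutions,*

$$\mathbb ET=\mathbb E\sum_{j\ {\rm free}}(R_j-\rho)f_j^\circ+o(1).$$

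*Proof.* Outside a negligible event, the following hold. Every atom has a label, so the solution is unique. At most $2J$ free units are labeled. Each anchor has $N_A\ge n_A/2$ labels, with mean $\bar y_A$ within $J^{-2}$ of $b_A$.

In the min–max formula, take the lower set generated by $A$, and then the upper set generated by $A$. This gives $|\hat f_A-\bar y_A|\le4J/n_A$. Set $\bar y_A$ to the anchor's mean when $N_A=0$. Then $\mathbb E[\bar y_A\mid N_A]$ is constant, so $\mathbb E(N_A-n_A)\bar y_A=0$. The anchors thus contribute at most $\sum_A4J/\sqrt{n_A}+o(1)=o(1)$ in absolute value.

The pinned fit is 1-Lipschitz in the pinned values in the supremum norm, by the min–max formula with anchor weights tending to infinity. Hence $|\hat f_j-f_j^\circ|\le2J^{-2}$ on free units, which contributes $O(1/J)$. □

### D.2 Proof of Theorem 2

*Construction.* Let $\lambda\ge4$ be a large constant. The constants $c,C$ do not depend on $\lambda$ until it is fixed at the end. Let $s$ be the largest integer with $\lambda^{8s}\le J$, and put $\gamma:=\lambda^{-3s}$ and $\sigma_r:=\lambda^{s+r}$ for $0\le r<s$. Use anchors with nominal values spaced by $\gamma$ across $[1/4,3/4]$.

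Between anchors $b$ and $b+\gamma$, insert a chain of free atoms $i=1,\dots,2^s-1$. The *height* $r$ of atom $i$ is the exponent of the largest power of two dividing $i$. With $K_r:=\lceil\sigma_r^2/\rho\rceil$, give this atom a random size $l\in\{K_r+1,\dots,2K_r\}$, chosen with probability proportional to $1/l$. Give it independent Bernoulli$(b+1/\sigma_r)$ outcomes. Different atoms are independent. Every realization satisfies the conditions of Lemma 6, so it suffices to show that $\mathbb ET\ge cs$ on average over populations.

The pinned fit on an inserted chain is that chain's own isotonic fit, clipped to $[b,b+\gamma]$. We may therefore take $f_j^\circ=b+\int_b^{b+\gamma}\mathbb 1\{D_j>0\}\,da$, with $D$ computed as in Appendix A within that chain alone. We will prove, for each $a\in[b,b+\gamma]$, that

$$\mathbb E\sum_j(R_j-\rho)\mathbb 1\{D_j>0\}\ge cs. \tag{8}$$

Let $S_i$ be the sum of $R_j(y_j-a)$ over atom $i$. On this atom, $D$ equals $D_i=S_i+D_i^*$, where

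$$D_i^*:=\max_{l\le i}(S_l+\dots+S_{i-1})+\min_{l\ge i}(S_{i+1}+\dots+S_l)$$

is independent of the atom. Empty sums are zero.

*One atom.* Consider an atom of height $r$, and let $p_l(x):=\mathbb P(S_i+x>0\mid\text{size }l)$. Given size $l$ and $D_i^*=x$, its contribution to (8) is $(1-\rho)\,l\,\{p_l(x)-p_{l-1}(x)\}$. Averaging over $l$ telescopes to

$$\frac{1-\rho}{\sum_{K_r<l\le2K_r}1/l}\,\Delta_r(x),\qquad \Delta_r:=p_{2K_r}-p_{K_r}.$$

The prefactor is at least $1/2$. With $v:=b(1-b)$, the Berry–Esseen theorem gives, uniformly,

$$\Delta_r(x\sigma_r)=\Phi\Big(\frac{2+x}{\sqrt{2v}}\Big)-\Phi\Big(\frac{1+x}{\sqrt v}\Big)+o(1).$$

Put $\phi(x):=(1+|x|)^{-3}$, and note that $\phi(x+x')\le\phi(x)(1+|x'|)^3$. Since $\mathbb E|S_i|^3\le C\sigma_r^3$ for every size in $[K_r,2K_r]$,

$$\Delta_r(x)\ge c\ \text{ for }|x|\le\sigma_r,\qquad |\Delta_r(x)|\le C\phi(x/\sigma_r)\ \text{ for all }x. \tag{9}$$

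The nonuniform Berry–Esseen theorem (Nagaev, 1965) bounds the normal approximation error at a standardized point $z$ by $C\phi(z)$ times the Lyapunov ratio, which here is $O(1/\sigma_r)$. Thus $\mathbb P(x\le S_i\le x+1)\le C\sigma_r^{-1}\phi(x/\sigma_r)$. Summing over unit intervals gives

$$\mathbb E\,\phi\{(S_i+x)/\tau\}\le C(\tau/\sigma_r)\,\phi(x/\sigma_r),\qquad1\le\tau\le\sigma_r. \tag{10}$$

*Separation of heights.* The *span* of an atom $i$ of height $r$ consists of the atoms strictly between $i^-:=i-2^r$ and $i^+:=i+2^r$. The atoms $i^\pm$, when they exist, have greater height. Let $B_i$ be the sum of $|S_l|$ over the span, and let $B_i':=B_i-|S_i|$. Their $L^3$ norms are at most $C\sigma_r$ and $C\sigma_r/\lambda$. Define

$$\alpha_i:=\max_{l\le i^-}(S_l+\dots+S_{i^-}),\quad\beta_i:=\min_{l\ge i^+}(S_{i^+}+\dots+S_l),\quad d_i:=\max(\alpha_i,0)+\min(\beta_i,0),$$

with $\alpha_i=-\infty$ or $\beta_i=\infty$ if the corresponding atom does not exist. These variables are independent of the span.

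Let $E_i:=\{\alpha_i<0<\beta_i\}$, on which $d_i=0$. Setting the sums in the span to zero shows that $|D_i^*-d_i|\le B_i'$. It also shows that, on $E_i^c$, one of $D_{i^-},D_{i^+}$ is within $B_i$ of $d_i$. Summing over atoms of height $r$, put

$$\pi_r:=\sum_i\mathbb P(E_i),\qquad\eta_r:=\sum_i\mathbb E[\phi(d_i/\sigma_r)\mathbb 1_{E_i^c}].$$

For $i<j$ of equal height, $E_i$ and $E_j$ give opposite signs to $S_{i^+}+\dots+S_{j^-}$. They are therefore disjoint, and $\pi_r\le1$.

The boundary of the smallest maximizing upper set lies between $i^-$ and $i^+$ for exactly one $i$ of height $r$. For that $i$, optimality gives $\alpha_i\le B_i$ and $\beta_i\ge-B_i$, so $|d_i|\le B_i$. Markov's inequality then yields $1\le\pi_r+C\eta_r$.

With probability at least $1/2$, independently of $(\alpha_i,\beta_i)$, we have $B_i\le C\sigma_r$. Each higher atom $u$ occurs at most twice as $i^\pm$. Hence $\eta_r\le C\sum_u\mathbb E\phi(D_u/\sigma_r)$, where $u$ ranges over atoms of height greater than $r$. Applying (10) to $D_u=S_u+D_u^*$, and then using $|D_u^*-d_u|\le B_u'$, we obtain

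$$\eta_r\le C\sum_{r'>r}\lambda^{r-r'}(\pi_{r'}+\eta_{r'}).$$

For large $\lambda$, downward induction gives $\eta_r\le C/\lambda$ for every $r$.

*Conclusion.* On $E_i$ we have $|D_i^*|\le B_i'$, and $\mathbb P(B_i'>\sigma_r)\le C\lambda^{-3}$. By (9), the sum of $\mathbb E\Delta_r(D_i^*)$ over atoms of height $r$ is at least

$$(c-C\lambda^{-3})\pi_r-C\eta_r\ge c/2,$$

once $\lambda$ is fixed large enough. Summing over the $s$ heights proves (8). Integrating over $a$ and applying Lemma 6 gives $\mathbb ET\ge c\log n$ for some realization of the population and every choice of solutions.

With $k$ copies, each chain has a label with probability at least $1/2$, so $k/2\le w\le k$. For the least solution, the chains contribute independently to $T$. Doob's inequality bounds the second moment of a chain of length $L$ by $4\rho L$. Since $n\widehat\psi=\sum_jR_jy_j-T$, we get $\mathrm{Var}(\widehat\psi)\le9/n$. □

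### D.3 Proof of Theorem 3(ii)

Index the cells by $\{0,\dots,K-1\}^d$. At least $c_dK^{d-1}$ cells have index sum $\lfloor d(K-1)/2\rfloor$, and these are mutually incomparable. In each, place a chain from Theorem 2 with a constant number of expected labels, large enough that it contributes at least $1$ to $\mathbb ET$.

Give all remaining units outcome $0$. Group them into atoms with between $B_1$ and $3B_1$ expected labels, and put at most one atom in each cell of smaller index sum. There are at least $c_dK^d$ such cells, which suffices for large $B_1=B_1(d)$. These units form a lower set, so they do not affect the fits of the chains.

A zero atom has fitted value $0$ unless it and every zero atom above it on its diagonal are unlabeled. Each diagonal therefore contributes at least $-\sum_{l\ge1}3B_1e^{-lB_1}$ to $\mathbb ET$. There are at most $dK^{d-1}$ diagonals. For large $B_1$, it follows that $\mathbb ET\ge c_dK^{d-1}/2$. □

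### D.4 Proof of Theorem 4

Put $\nu:=\lfloor J^{1/8}\rfloor$, $h:=\lceil\sqrt\nu\rceil$ and $\gamma:=\nu^{-5}$. Use anchors with constant outcomes spaced by $\gamma$ across $[1/4,1/2]$. Divide them into consecutive stretches $A_0\prec\dots\prec A_h$ that share endpoints, where $A_i$ has value $b+i\gamma$. In each stretch, add free atoms with the relations generated by

$$A_0\prec P_1\prec\dots\prec P_h\prec Q\prec A_h,\qquad P_i\prec A_i.$$

The free atoms form one chain, so the width is two.

Atom $Q$ has outcome $0$ and $\nu+O(1)$ expected labels. Each $P_i$ has outcome $b+\nu^{-2}$. Choose their sizes so that the label count $N_i$ of $P_i\cup\dots\cup P_h$ has mean $\nu^2b(\nu+h-i+\frac12)+O(1)$. There are at most $\nu^8$ expected free labels, and Lemma 6 applies.

If $Q$ takes the value $t\in[b,b+h\gamma]$ in the pinned problem, the best value on $P_i$ is $\min(t,b+i\gamma)$. Let $N_Q$ be the label count of $Q$. For $b+(i-1)\gamma<t<b+i\gamma$, half the derivative of the resulting loss is

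$$N_Qt-N_i(b+\nu^{-2}-t)=b\{N_Q-(\nu+h-i+\tfrac12)\}+o(1).$$

This holds uniformly outside a negligible event, because then $N_Q\le2\nu$ and $|N_i-\mathbb EN_i|\le\nu^{7/4}$. Since $N_Q$ is an integer, the derivative is negative when $i\le\nu+h-N_Q$ and positive otherwise. The fitted value on $Q$ is therefore

$$b+\gamma\{h-\zeta(N_Q-\nu)\},\qquad\zeta(x):=\min\{\max(x,0),h\}.$$

All fitted values in the stretch are thus functions of $N_Q$ alone. Apart from the negligible event, the atoms $P_i$ contribute zero to $\mathbb ET$, by independence. By the central limit theorem and uniform integrability, $Q$ contributes

$$-\gamma\,\mathrm{Cov}\{N_Q,\zeta(N_Q-\nu)\}\le-c\gamma\nu.$$

There are at least $1/(5h\gamma)$ stretches. Hence $\mathbb ET\le-c\sqrt\nu\le-cn^{1/96}$. Taking $k$ incomparable copies gives a bias of at least $c(k/n)(n/k)^{1/96}$. □
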